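# Horizon-Optimal Randomized Exploration for Reinforcement Learning under Bellman Completeness and Approximate Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Feel-Good Thompson sampling (FGTS) has frequentist regret guarantees for general value-function classes, and Ishfaq et al. (2024) extended them to approximate samplers. Their bound exceeds the minimax rate by a factor $\sqrt H$, where $H$ is the horizon, and the cost of a sampling error grows with the episode index. We propose a new FGTS posterior that removes both losses. For Bellman complete classes of low Bellman eluder dimension, the leading term of its regret improves by $\sqrt H$ on the best bounds we know of for any algorithm. No second-moment completeness or variance model is assumed. Sampling errors in total variation have the optimal cost, and non-vanishing errors in Kullback–Leibler divergence are tolerated. In $d$-dimensional linear MDPs the regret over $K$ episodes is $\tilde O(d\sqrt{H^3K}+d^3H^3)$, whereas the smallest lower-order term previously obtained with the minimax rate was $d^5H^4$. The results are statistical: we do not show that the posterior can be sampled in polynomial time.

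## 1 Introduction

Thompson sampling explores by acting greedily with respect to a randomly drawn value function. Its Feel-Good variant (Zhang, 2022; Dann et al., 2021) tilts the draw toward large initial values, and thereby matches the guarantees of optimistic algorithms such as GOLF (Jin et al., 2021). Exact draws are rarely available, so Ishfaq et al. (2024) allowed a total variation error $\delta_k$ in episode $k$. For values bounded by $b$, their main theorem gives the leading term and sampling cost

$$
\tilde O\Big(bH\sqrt{d_{\rm BE}\,\kappa K}\Big)+\sum_{k=1}^K\Big(\frac{\eta}{4\lambda}b^2H(k-1)+b\Big)\delta_k. \tag{1}
$$

Here $\kappa$ is the per-stage complexity of the class, $\eta\asymp b^{-2}$, and $\lambda$ grows like $\sqrt K$. We have bounded their decoupling coefficient through the Bellman eluder dimension $d_{\rm BE}$, as in Dann et al. (2021).

The first term charges every stage a variance of $b^2$, although the variances of all $H$ stages add up to only $O(b^2)$. Existing remedies learn the variance by regression, which requires assumptions well beyond Bellman completeness. We show that the variance need not be learned. It suffices to produce weights that pass a finite family of calibration tests, and this can be done online for any data sequence.

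### 1.1 Key Contributions

- Under realizability, boundedness and completeness, Theorem 4.7 replaces the first term of (1) by $\tilde O(b\sqrt{Hd_{\rm BE}\kappa K})$ plus a term with no polynomial dependence on $K$. The bound adapts to the variance and allows adversarial initial states.
- The same theorem replaces the second term of (1) by $2b\sum_k\delta_k$, which is tight up to a constant. It also covers errors in Kullback–Leibler (KL) divergence.
- In linear MDPs, and more generally under linear Bellman completeness, the regret is $\tilde O(d\sqrt{H^3K}+d^3H^3)$. This is minimax optimal, up to logarithms, once $K\ge d^4H^3$. The bound of Zhao et al. (2026) for linear MDPs requires $K\ge d^8H^5$.

### 1.2 Additional Related Work

VO$Q$L (Agarwal et al., 2023) and MQL-UCB (Zhao et al., 2024) attain the optimal horizon dependence with nonlinear classes. Both assume that the class contains the first- and second-moment backups of *every* bounded function, and both use a bonus oracle. We need only first-moment backups of functions in the class. For linear MDPs, He et al. (2023) and Zhao et al. (2026) attain the minimax rate with algorithms that, unlike ours, are computationally efficient.

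Agarwal and Zhang (2022) raised the question of sharp horizon dependence for optimistic posterior sampling. In contextual bandits, Li and Gu (2025) analyze FGTS with revealed variances, Li et al. (2026) prove high-probability bounds for FGTS, and Jia et al. (2024) study unknown variances with general classes. Phan et al. (2019) show that a small constant divergence error can give ordinary Thompson sampling linear regret.

Several of our tools are borrowed. The weights come from defensive forecasting (Vovk et al., 2005) and resemble online moment multicalibration (Gupta et al., 2022). Candidates are tested by betting (Waudby-Smith and Ramdas, 2024), with stakes truncated at many scales in the spirit of Zhang et al. (2021) and Zhao et al. (2023). Splitting the noise into that of $V^*$ and that of $V-V^*$ goes back to Azar et al. (2017). Our contribution is to use calibration in place of a variance model, and to control the variance of $V-V^*$ using optimism at the initial state only.

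## 2 Preliminary

We consider an episodic MDP with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$ and kernels $\mathbb P_h$. Rewards lie in $[0,1]$, may be random, and have means $r_h(x,a)$. Write $z=(x,a)$. Let $V^\pi_h$ be the value function of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal value functions.

The agent is given a class $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_H$ and a prior $p_0=\prod_hp_0^h$ on it. Set $\mathcal Q_{H+1}=\{0\}$. For $Q\in\mathcal Q$ define

$$
V_h^Q(x)=\max_aQ_h(x,a),\qquad \mathcal T_hQ_{h+1}=r_h+\mathbb P_hV^Q_{h+1},\qquad \mathcal E_h(Q;z)=(Q_h-\mathcal T_hQ_{h+1})(z).
$$

In episode $k$, an adaptive adversary chooses $x_1^k$. The agent then draws $Q^k\in\mathcal Q$, follows its greedy policy $\pi^k$, and observes $z_h^k=(x_h^k,a_h^k)$, $r_h^k$ and $x_{h+1}^k$ for each $h$. The temporal-difference error and the regret are

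$$
\xi_h^k(Q)=Q_h(z_h^k)-r_h^k-V^Q_{h+1}(x_{h+1}^k),\qquad 
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k).
$$

Since $\xi_h^k(Q)$ depends only on $u=(Q_h,Q_{h+1})$, we also write $\xi_h^k(u)$.

### 2.1 Notations

We assume $K\ge2$ and put $\iota=\ln(2K)$, $\alpha=4/K^2$ and $c=1/100$. The letter $C$ denotes universal constants, $\tilde O$ hides logarithms, and $0/0=0$. All sets and suprema below are assumed measurable.

Functions in $\mathcal Q_h$ take values in $[0,b-1]$ (Assumption 4.2). **In the algorithm, the complexity measures and the proofs, rewards and value functions are divided by $b$.** Then $|\xi_h^k|\le 1$ and $|\mathcal E_h|\le1$. Regret bounds are stated in the original units.

## 3 Algorithm Design

The algorithm replaces the squared loss of FGTS by the wealth of a population of bettors. Each bettor wagers that a candidate $Q$ violates the Bellman equation, and scales its stakes by a variance forecast.

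> **Algorithm 1: Calibrated FGTS with approximate sampling**
>
> Input: class $\mathcal Q$, prior $p_0$, number of episodes $K$, parameter $\lambda>0$.
>
> For $k=1,\dots,K$:
> 1. Observe $x_1^k$.
> 2. Draw $Q^k\sim q_k'$, an approximation of the posterior $q_k$ in (5).
> 3. Play one episode greedily with respect to $Q^k$.
> 4. Compute the forecasts (3) and update the wealth (4).

### 3.1 Calibrated Variance Forecasts

Let $\mathcal N_h\subseteq\mathcal Q_h$ be a maximal set whose pairwise sup-norm distances exceed $\alpha$. It is an $\alpha$-cover of $\mathcal Q_h$. Put $\mathcal I_h=\mathcal N_h\times\mathcal N_h\times[K]$. For $i=(g,g',\tau)\in\mathcal I_h$ and $v\in[0,1]$, define the stake

$$
\psi_i(z,v)=\frac{c\,(g-g')(z)}{v+\tau|(g-g')(z)|}\in[-c/\tau,c/\tau]. \tag{2}
$$

Each pair $u\in\mathcal N_h\times\mathcal N_{h+1}$ has a forecaster, which predicts $Y_k=\xi_h^k(u)^2$ by a number $v_k=v_h^{k,u}$. Define

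$$
M_{k,i}=\prod_{s<k}\Big(1+\psi_i(z_h^s,v_s)^2(Y_s-v_s)\Big),\qquad N_k=\prod_{s<k}\Big(1-\tfrac12(Y_s-v_s)\Big),
$$

$$
S_k(v)=\frac1{|\mathcal I_h|}\sum_{i\in\mathcal I_h}M_{k,i}\,\psi_i(z_h^k,v)^2-\frac{N_k}2,\qquad 
v_k=\max\big(\{0\}\cup\{v\in[0,1]:S_k(v)\ge0\}\big). \tag{3}
$$

The function $S_k$ is continuous and nonincreasing. The forecast $v_k$ uses only earlier episodes and $z_h^k$. We add one constant forecaster $v\equiv1$, and write $\mathcal U_h$ for the set of all forecasters at stage $h$.

### 3.2 Feel-Good Posterior

The average wealth and the evidence against $Q$ are

$$
W_{k,h}(Q)=\frac1{|\mathcal U_h||\mathcal I_h|}\sum_{u\in\mathcal U_h}\sum_{i\in\mathcal I_h}\prod_{s<k}\Big(1+\psi_i(z_h^s,v_h^{s,u})\,\xi_h^s(Q)\Big),\qquad 
G_k(Q)=\max_{j\le k,\ h\le H}\ln W_{j,h}(Q). \tag{4}
$$

With $\beta_k=\ln(HK)+3-2k/K$, the target distribution is

$$
q_k(dQ)\propto e^{\lambda F_k(Q)}p_0(dQ),\qquad F_k(Q)=V_1^Q(x_1^k)-2K\big(G_k(Q)-\beta_k\big)_+. \tag{5}
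$$

The first term of $F_k$ is the Feel-Good term. The threshold $\beta_k$ decreases slowly, so a candidate with a small penalty now had no penalty in any earlier episode.

### 3.3 Approximate Samplers

Let $q_k'$ be the law of $Q^k$ given the history and $x_1^k$. The sampler has *error $(\delta_k,\varepsilon_k)$* if some distribution $\nu_k$ satisfies

$$
\mathrm{TV}(q_k',\nu_k)\le\delta_k,\qquad \mathrm{KL}(\nu_k\,\|\,q_k)\le\varepsilon_k .
$$

Both errors may depend on the history. Taking $\varepsilon_k=0$ gives the criterion of Ishfaq et al. (2024). Taking $\delta_k=0$ gives the objective of variational inference. Nothing else is assumed about the sampler.

## 4 Theoretical Analysis

We first state the general bound, then isolate the effect of the sampler, and finally specialize to linear MDPs. Proofs are in Appendix A.

### 4.1 Regret Bound for General Function Classes

We make the same three assumptions as Dann et al. (2021) and Ishfaq et al. (2024).

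**Assumption 4.1 (Realizability).** $Q^*\in\mathcal Q$.

**Assumption 4.2 (Boundedness).** For some $b\ge1$, every function in every $\mathcal Q_h$ takes values in $[0,b-1]$.

**Assumption 4.3 (Completeness).** $\mathcal T_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for all $h\in[H]$.

**Definition 4.4 (Prior complexity).** Let $\kappa$ be the smallest number such that $p_0^h\{g:\|g-f\|_\infty\le\alpha/2\}\ge e^{-\kappa}$ for all $h$ and $f\in\mathcal Q_h$. We assume $\kappa<\infty$ and put $L=\kappa+\ln(2HK)$.

The balls of radius $\alpha/2$ around the points of $\mathcal N_h$ are disjoint, so $|\mathcal N_h|\le e^\kappa$.

The earlier papers require prior mass only around backups, at radius $K^{-2}$. That case reduces to ours. Replace $\mathcal Q_h$ by the union of its $K^{-2}$-balls of mass at least $e^{-\kappa}$, and condition the prior on this union. The new class contains all backups and satisfies the inequality in Definition 4.4.

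**Definition 4.5 (Bellman eluder dimension; Jin et al., 2021).** For a family $\Pi$ of distributions on $\mathcal S\times\mathcal A$, let $\dim_h(\Pi)$ be the largest $n$ for which there are $t\ge1/K$, $\mu_1,\dots,\mu_n\in\Pi$ and $g_1,\dots,g_n\in\{\mathcal E_h(Q;\cdot):Q\in\mathcal Q\}$ with

$$
\sum_{s<k}(\mathbb E_{\mu_s}g_k)^2\le t^2<(\mathbb E_{\mu_k}g_k)^2\qquad\text{for all }k\le n .
$$

Let $\Pi_h$ consist of the laws of $z_h$ under greedy policies of $\mathcal Q$ from the possible initial states. Let $\Pi_{\rm pt}$ consist of the point masses. Set $d_{\rm BE}=1\vee\max_h\min\{\dim_h(\Pi_h),\dim_h(\Pi_{\rm pt})\}$.

**Definition 4.6 (Decoupling coefficient; Dann et al., 2021).** Consider any $n\le K$ functions $Q^1,\dots,Q^n\in\mathcal Q$ and initial states, and let $\mu_h^k$ be the corresponding laws of $z_h$ under the greedy policies. Then $\mathcal K_{\rm DC}$ is the smallest number, at least $1$, such that for all such sequences and all $\gamma\in(0,1]$,

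$$
\sum_{h,k}\mathbb E_{\mu_h^k}\mathcal E_h(Q^k;z)\le\gamma\sum_{h,k}\sum_{s<k}\mathbb E_{\mu_h^s}\big[\mathcal E_h(Q^k;z)^2\big]+\frac{\mathcal K_{\rm DC}}{4\gamma}.
$$

**Theorem 4.7.** *Under Assumptions 4.1–4.3, for every $\lambda>0$, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Regret}(K)]\le C\min\{R_{\rm var},R_{\rm dc}\}+\frac{2bK(H\kappa+1)}{\lambda}+2b\sum_{k=1}^K\mathbb E\Big[\delta_k+\frac{\varepsilon_k}\lambda\Big],
$$

*where*

$$
R_{\rm var}=\sqrt{d_{\rm BE}HL\iota\,\mathbb V_K}+b\,d_{\rm BE}^2H^2L\iota^4,\qquad R_{\rm dc}=b\sqrt{\mathcal K_{\rm DC}HLK},
$$

*and the total variance satisfies*

$$
\mathbb V_K:=\mathbb E\sum_{k,h}\xi_h^k(Q^*)^2\le6b\,\mathbb E\sum_kV_1^*(x_1^k)\le6b^2K .
$$

**Remark 4.8.** For $\lambda\ge\sqrt{HLK/d_{\rm BE}}$, the first two terms are at most $\tilde O(b\sqrt{Hd_{\rm BE}LK}+bd_{\rm BE}^2H^2L)$. The leading term is smaller by $\sqrt H$ than in (1) and in the bound for GOLF. For $\lambda\ge K$, the second term is absorbed into $R_{\rm var}$. This choice needs no knowledge of $d_{\rm BE}$ or $\mathbb V_K$.

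**Remark 4.9.** The $\sqrt H$ gain is proved in terms of $d_{\rm BE}$. If only $\mathcal K_{\rm DC}$ is small, or if $K$ is small, $R_{\rm dc}$ recovers the leading term of Ishfaq et al. (2024), now with the smaller sampling cost. This comparison is up to logarithms, and with their sum of stagewise prior complexities replaced by $H$ times the largest.

### 4.2 Analysis of Errors Induced by Approximate Samplers

The sampler enters the proof through one quantity. Define

$$
\mathcal C_k=\{Q\in\mathcal Q:G_k(Q)\le\beta_k-1/K\},\qquad m_k=\sup_{Q\in\mathcal C_k}V_1^Q(x_1^k),\qquad \Gamma_k=\min\big\{1,(m_k-F_k(Q^k))_+\big\},
$$

with $\Gamma_k=0$ if $\mathcal C_k$ is empty.

**Proposition 4.10.** *Given the history and $x_1^k$, the conditional mean of $\Gamma_k$ is at most $\delta_k+(\varepsilon_k+H\kappa+1)/\lambda+\alpha/2$.*

**Remark 4.11.** Errors $\delta_k=O(k^{-1/2})$ preserve $\sqrt K$ regret, whereas (1) calls for errors of order $k^{-1}$. The coefficient of $\delta_k$ is tight. Take one state, two actions with rewards $1$ and $0$, and the tabular class with $b=H+1$. A sampler that, with probability $\delta_k$, returns a function preferring the second action at every stage incurs regret at least $H\sum_k\delta_k$.

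**Remark 4.12.** Increasing $\lambda$ lowers the cost of KL error, but it also concentrates the target, which may make sampling harder. The method approaches optimistic maximization as $\lambda\to\infty$.

### 4.3 Applications to Linear MDPs

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a known bounded feature map. The MDP is *linear Bellman complete* if every $\mathcal T_h$ maps functions of the form $\langle\phi,w\rangle$ to functions of that form (Zanette et al., 2020). This includes linear MDPs (Jin et al., 2020), where $r_h$ and $\mathbb P_h$ are themselves linear in $\phi$. Take

$$
\mathcal Q_h=\{f=\langle\phi,w\rangle:\ 0\le f\le H-h+1\},\qquad b=H+1,
$$

and let $p_0^h$ be uniform on this compact convex set of functions, within its affine hull.

**Lemma 4.13.** *Under linear Bellman completeness, this class satisfies Assumptions 4.1–4.3, with $\kappa\le2d\ln K$ and $d_{\rm BE}=O(d\ln(2dK))$.*

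**Corollary 4.14.** *In a linear Bellman complete MDP, for every $\lambda\ge\sqrt{HK}$,*

$$
\mathbb E[\mathrm{Regret}(K)]\le\tilde O\big(d\sqrt{H^3K}+d^3H^3\big)+2(H+1)\sum_{k=1}^K\mathbb E\Big[\delta_k+\frac{\varepsilon_k}\lambda\Big].
$$

*The last term is $O(d\sqrt{H^3K})$ whenever $\delta_k\le d\sqrt{H/k}$ and $\varepsilon_k\le dH$.*

The leading term matches the $\Omega(d\sqrt{H^3K})$ lower bound for linear MDPs (Zhou et al., 2021). With $T=HK$ it reads $dH\sqrt T$, compared with $dH^{3/2}\sqrt T$ in Ishfaq et al. (2024).

| Algorithm | Regret in linear MDPs | Exploration | Bellman completeness suffices |
|---|---|---|---|
| ELEANOR (Zanette et al., 2020) | $dH^2\sqrt K$ | Optimism | Yes |
| CPS (Dann et al., 2021) | $dH^2\sqrt K$ | Exact FGTS | Yes |
| LSVI-ASE (Ishfaq et al., 2024) | $dH^2\sqrt K$ | Approximate FGTS | Yes |
| LSVI-UCB++ (He et al., 2023) | $d\sqrt{H^3K}+d^7H^8$ | UCB | No |
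| VO$Q$L (Agarwal et al., 2023) | $d\sqrt{H^3K}+d^6H^6$ | UCB | No |
| VA-LSVI-UCB++ (Zhao et al., 2026) | $d\sqrt{H^3K}+d^5H^4$ | UCB | No |
| **Algorithm 1** | $d\sqrt{H^3K}+d^3H^3$ | Approximate FGTS | Yes |

*Table 1: Bounds up to logarithms, scaled to per-step rewards in $[0,1]$. The last column refers to the assumptions of the cited analysis. The UCB methods are computationally efficient; no such claim is made for Algorithm 1.*

## 5 Conclusion

For classes of low Bellman eluder dimension, Bellman completeness suffices for the optimal horizon dependence, and a coarsely sampled Feel-Good posterior attains it. Two questions remain open. The first is computational: the wealth (4) averages over covers of the class, and we have no counterpart of the Langevin sampling complexities in Ishfaq et al. (2024). The second is whether the lower-order term can be removed.

## A Regret Analysis

We work in normalized units, and abbreviate $d=d_{\rm BE}$ in Sections A.1 and A.2. Let $\mathbb E_s$ denote expectation given everything up to and including $x_1^s$ and $Q^s$. A function $Q$ inside $\mathbb E_s$ is held fixed. A later draw $Q^k$ is substituted only after the expectation is taken.

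Fix $u_h^*\in\mathcal N_h\times\mathcal N_{h+1}$ within $\alpha$ of $(Q_h^*,Q_{h+1}^*)$ in each coordinate, and write $v_h^s=v_h^{s,u_h^*}$. For $|e|\le1$, $v\in[0,1]$ and $\tau\ge1$, let

$$
\ell_\tau(e,v)=\frac{e^2}{v+\tau|e|}\in[0,1].
$$

This function is nondecreasing in $|e|$, nonincreasing in $v$, and $1$-Lipschitz in $e$. Solving $e^2=v\ell_\tau+\tau\ell_\tau|e|$ for $|e|$ gives

$$
|e|\le\sqrt{v\,\ell_\tau(e,v)}+\tau\ell_\tau(e,v). \tag{6}
$$

Finally, define

$$
\zeta_h^s(Q)=(V^Q_{h+1}-V^*_{h+1})(x^s_{h+1})-\mathbb P_h(V^Q_{h+1}-V^*_{h+1})(z_h^s),
$$

$$
I_{k,h}^\tau(Q)=\sum_{s<k}\mathbb E_s\,\ell_\tau\big(\mathcal E_h(Q;z_h^s),v_h^s\big),\qquad U_{k,h}(Q)=\sum_{s<k}\mathbb E_s\big[\zeta_h^s(Q)^2\big],\qquad \Lambda=\sum_{k,h}\mathbb E_kv_h^k .
$$

### A.1 Proof of Main Results

**Proof of Theorem 4.7.** We use Lemmas A.1–A.4, which are proved in Section A.2. In Steps 1–4 we work on the event of Lemma A.2. On that event $Q^*\in\mathcal C_k$ for all $k$, since $\beta_k-1/K\ge\ln(HK)$. Put

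$$
\omega_k=m_k-V_1^{\pi^k}(x_1^k)\in[0,1],\qquad X=\sum_k\omega_k,\qquad\Gamma=\sum_k\Gamma_k .
$$

Then $\mathrm{Regret}(K)\le X\le K$.

*Step 1: good episodes.* Call $k$ good if $\Gamma_k<1$. In that case $F_k(Q^k)>m_k-1\ge-1$, so the penalty in (5) is less than $2$. Hence $G_k(Q^k)\le\beta_k+1/K\le4L$. For $s<k$ we have $G_s\le G_k$ and $\beta_k+1/K\le\beta_s-1/K$. Therefore

$$
Q^k\in\mathcal C_s\qquad\text{for every good }k\text{ and every }s<k. \tag{7}
$$

For good $k$ we also have $m_k\le V_1^{Q^k}(x_1^k)+\Gamma_k$. For every other $k$, $\omega_k\le1=\Gamma_k$. Since $\pi^k$ is greedy for $Q^k$, Lemma A.3(a) gives

$$
X\le\Gamma+\sum_{k\text{ good}}\sum_h\mathbb E_k\,\mathcal E_h(Q^k;z_h^k). \tag{8}
$$

*Step 2: the decoupling bound.* For good $k$, Lemma A.2(c) gives $\sum_{s<k}\mathbb E_s[\mathcal E_h(Q^k;z_h^s)^2]\le CL$. Apply Definition 4.6 to the subsequence of good episodes. By (8),

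$$
X\le\Gamma+C\gamma HKL+\mathcal K_{\rm DC}/(4\gamma).
$$

If $\mathcal K_{\rm DC}\le HKL$, take $\gamma=\sqrt{\mathcal K_{\rm DC}/(HKL)}$. Otherwise use $X\le K$. In both cases,

$$
X\le C\sqrt{\mathcal K_{\rm DC}HLK}+\Gamma. \tag{9}
$$

*Step 3: the weighted errors are small.* By Lemma A.2(b), there is a universal $C_1\ge1$ such that

$$
I_{k,h}^\tau(Q^k)\le C_1\big(L+U_{k,h}(Q^k)/\tau^2\big) \tag{10}
$$

for all good $k$, all $h$ and all $\tau\in[K]$. Because this is uniform in $\tau$, we may use the data-dependent value

$$
\tau=\Big\lceil8C_1H+\sqrt{X/L}+(\Lambda H/L)^{1/4}\Big\rceil .
$$

Suppose first that $\tau\le K$. Fix a good $k$ and let $J=\max_hI^\tau_{k,h}(Q^k)$. By (7), both $V_1^{Q^k}(x_1^s)$ and $V_1^*(x_1^s)$ are at most $m_s$ for every $s<k$. Lemma A.3(b), followed by (6) and Cauchy–Schwarz, yields

$$
\sum_hU_{k,h}(Q^k)\le4X+4\sum_h\sum_{s<k}\mathbb E_s|\mathcal E_h(Q^k;z_h^s)|\le4X+4\sqrt{\Lambda HJ}+4\tau HJ .
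$$

Substituting into (10) and using the choice of $\tau$ gives $J\le C_1(5L+4\sqrt{LJ})+J/2$. Hence $J\le C_2L$ for a universal $C_2\ge1$.

*Step 4: summation.* At each stage, apply Lemma A.4 to the good episodes with $B=C_2L$. Sum over $h$ by Cauchy–Schwarz and use (8):

$$
X\le\Gamma+C\sqrt{dHL\iota\Lambda}+CdHL\tau\iota^2 . \tag{11}
$$

If $\tau>K$, then (11) holds anyway because $X\le K$.

Let $\rho=d^2H^2L\iota^4$, so that $dHL\iota^2=\sqrt{\rho L}$. The definition of $\tau$ gives

$$
dHL\tau\iota^2\le C\rho+\sqrt{\rho X}+\sqrt{\rho\sqrt{\Lambda HL}} .
$$

Apply the AM–GM inequality to the last two terms, and absorb $X/2$ into the left side of (11). This gives

$$
X\le C\big(\sqrt{dHL\iota\Lambda}+\rho\big)+2\Gamma. \tag{12}
$$

*Step 5: expectations.* We have $|\xi_h^k(u_h^*)-\xi_h^k(Q^*)|\le2\alpha$ and $K\alpha^2\le2$. By Lemma A.1,

$$
\mathbb E\Lambda=\mathbb E\sum_{k,h}v_h^k\le3\,\mathbb E\sum_{k,h}\xi_h^k(u_h^*)^2+3H\le6\mathbb V_K+51H .
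$$

Proposition 4.10 gives

$$
\mathbb E\Gamma\le1+\frac{K(H\kappa+1)}\lambda+\sum_k\mathbb E[\delta_k+\varepsilon_k/\lambda].
$$

The failure event of Lemma A.2 contributes at most $2$ to the expected regret. Take expectations in (9) and (12), use Jensen's inequality, and multiply by $b$. This proves the regret bound. The bound on $\mathbb V_K$ is Lemma A.3(c) in the original units. ∎

**Proof of Corollary 4.14.** Insert Lemma 4.13, $b=H+1$ and $\mathbb V_K\le6b^2K$ into Theorem 4.7. The last assertion follows from $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ and $\lambda\ge\sqrt{HK}$. ∎

### A.2 Useful Lemmas

**Lemma A.1 (Calibration).** *Fix $h$ and $u\in\mathcal N_h\times\mathcal N_{h+1}$, and use the notation of (3). For every data sequence, every $n\le K$ and every $i\in\mathcal I_h$,*

$$
\sum_{s\le n}\psi_i(z_h^s,v_s)^2(Y_s-2v_s)\le\tfrac32\ln(2|\mathcal I_h|),\qquad\sum_{s\le n}v_s\le3\sum_{s\le n}Y_s+3 .
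$$

*Proof.* Let $\Phi_k=|\mathcal I_h|^{-1}\sum_iM_{k,i}+N_k$. All its terms are positive, $\Phi_1=2$, and

$$
\Phi_{k+1}-\Phi_k=S_k(v_k)(Y_k-v_k).
$$

By (3) and continuity, one of three cases holds: $S_k(v_k)=0$; or $v_k=1$ and $S_k(1)>0$; or $v_k=0$ and $S_k(0)<0$. Since $Y_k\in[0,1]$, the increment is nonpositive in each case. Thus $M_{n+1,i}\le2|\mathcal I_h|$ and $N_{n+1}\le2$.

Now use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, together with $(Y_s-v_s)^2\le Y_s+v_s$. With $a_s=\psi_i(z_h^s,v_s)^2\le1/3$,

$$
\ln M_{n+1,i}\ge\sum_{s\le n}a_s\big(\tfrac23Y_s-\tfrac43v_s\big),\qquad\ln N_{n+1}\ge\sum_{s\le n}\big(\tfrac14v_s-\tfrac34Y_s\big).
$$

Both claims follow, as $4\ln2<3$. ∎

**Lemma A.2 (Validity and power of the bets).** *With probability at least $1-2/K$, the following hold for all $k\le K$, $h\le H$, $\tau\in[K]$ and $Q\in\mathcal Q$:*

*(a) $G_k(Q^*)\le\ln(HK)$;*

*(b) $I_{k,h}^\tau(Q)\le C\big(G_k(Q)+L+U_{k,h}(Q)/\tau^2\big)$;*

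*(c) $\sum_{s<k}\mathbb E_s[\mathcal E_h(Q;z_h^s)^2]\le C(G_k(Q)+L)$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.

Each stake is determined by earlier episodes and $z_h^s$. Given the past and $z_h^s$, the error $\xi_h^s(Q^*)$ has mean zero. So $(W_{k,h}(Q^*))_k$ is a nonnegative martingale started at $1$. A union bound over $h$ gives (a) with probability at least $1-1/K$.

*Concentration.* Let $|y_s|\le1/2$ and $w_s\in[0,1]$ be determined by the end of episode $s$. Each of the following holds with probability at least $1-e^{-t}$, simultaneously for all $k$, with sums over $s<k$:

$$
\sum\ln(1+y_s)\ge\sum\big(\mathbb E_sy_s-2\mathbb E_s[y_s^2]\big)-t, \tag{13}
$$

$$
\sum w_s\le2\sum\mathbb E_sw_s+t, \tag{14}
$$

$$
\sum\mathbb E_sw_s\le2\sum w_s+2t. \tag{15}
$$

They follow from Ville's inequality and, respectively, $(1+y)^{-1}\le1-y+2y^2$, $e^w\le1+2w$ and $e^{-w}\le1-w/2$.

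We use four such inequalities for each choice of $h$, $\tau$ and a pair in $\mathcal N_h\times\mathcal N_{h+1}$. With $t=2\kappa+\ln(4HK^2)\le2L$, all of them hold with probability at least $1-1/K$.

*Part (b) on the cover.* Let $(Q_h,Q_{h+1})\in\mathcal N_h\times\mathcal N_{h+1}$. By completeness, some $g'\in\mathcal N_h$ lies within $\alpha$ of $\mathcal T_hQ_{h+1}$. Consider the bettor with $i=(Q_h,g',\tau)$ and forecaster $u_h^*$, and put

$$
\Delta_s=(Q_h-g')(z_h^s),\quad\psi_s=\psi_i(z_h^s,v_h^s),\quad l_s=\ell_\tau(\Delta_s,v_h^s),\quad y_s=\psi_s\xi_h^s(Q),\quad Y_s=\xi_h^s(u_h^*)^2 .
$$

Let $A=\sum_{s<k}\mathbb E_sl_s$. From (2),

$$
\psi_s\Delta_s=cl_s,\qquad\psi_s^2v_h^s\le c^2l_s,\qquad\psi_s^2\Delta_s^2\le c^2l_s,\qquad|\psi_s|\le c/\tau .
$$

Given the past and $z_h^s$, the mean of $\xi_h^s(Q)$ is $\mathcal E_h(Q;z_h^s)$, which is within $\alpha$ of $\Delta_s$. Hence

$$
\mathbb E_sy_s\ge c\,\mathbb E_sl_s-c\alpha. \tag{16}
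$$

The identity $\xi_h^s(Q)=\mathcal E_h(Q;z_h^s)+\xi_h^s(Q^*)-\zeta_h^s(Q)$ gives $|\xi_h^s(Q)|\le|\Delta_s|+\sqrt{Y_s}+|\zeta_h^s(Q)|+3\alpha$. Therefore

$$
y_s^2\le4\big(c^2l_s+\psi_s^2Y_s+c^2\zeta_h^s(Q)^2/\tau^2+9c^2\alpha^2\big). \tag{17}
$$

To bound the second term, apply (15), then Lemma A.1, then (14):

$$
\sum\mathbb E_s[\psi_s^2Y_s]\le2\sum\psi_s^2Y_s+2t\le4c^2\sum l_s+CL\le8c^2A+CL . \tag{18}
$$

Insert (16)–(18) into (13), and use $K\alpha\le2$ and $\alpha\le1$:

$$
\sum_{s<k}\ln(1+y_s)\ge(c-72c^2)A-8c^2U_{k,h}(Q)/\tau^2-CL .
$$

The left side is the logarithm of one product in (4). It is thus at most $G_k(Q)+\ln(|\mathcal U_h||\mathcal I_h|)\le G_k(Q)+CL$. Since $c-72c^2>0$ and $I^\tau_{k,h}(Q)\le A+K\alpha$, part (b) holds on the cover.

*Part (c) on the cover.* Use instead the constant forecaster and $\tau=1$. Now $l_s=\ell_1(\Delta_s,1)\ge\Delta_s^2/2$ and $y_s^2\le\psi_s^2\le c^2l_s$, while (16) is unchanged. So (13) gives $(c-2c^2)A\le G_k(Q)+CL$. Together with $\mathcal E_h(Q;z_h^s)^2\le2\Delta_s^2+2\alpha^2$, this proves (c) on the cover.

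*Extension to $\mathcal Q$.* On $[-1,1]$, the map $\xi\mapsto\ln(1+\psi\xi)$ is Lipschitz with constant $c/(1-c)=1/99$. Consequently

$$
|G_k(Q)-G_k(Q')|\le\frac{2K}{99}\max_h\|Q_h-Q_h'\|_\infty . \tag{19}
$$

Given $Q$, choose $Q'\in\prod_h\mathcal N_h$ within $\alpha$ at every stage. Both $\mathcal E_h$ and $\zeta_h^s$ change by at most $2\alpha$, and they are bounded by $1$ and $2$ in absolute value. So every quantity in (b) and (c) changes by at most $CK\alpha\le 2C$, which is absorbed into the term $CL$. ∎

The next lemma controls the variance of a candidate along the trajectories of *other* policies. Part (a) extends the value decomposition of Jiang et al. (2017).

**Lemma A.3 (Value and variance decompositions).** *Let $A_h^Q(x,a)=V_h^Q(x)-Q_h(x,a)\ge0$. For all $Q\in\mathcal Q$ and all $s$, with stage-one values evaluated at $x_1^s$:*

*(a) $V_1^Q-V_1^{\pi^s}=\sum_h\mathbb E_s[A_h^Q(z_h^s)+\mathcal E_h(Q;z_h^s)]$;*

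*(b) $\sum_h\mathbb E_s[\zeta_h^s(Q)^2]\le2(V_1^Q-V_1^{\pi^s})+2(V_1^*-V_1^{\pi^s})+4\sum_h\mathbb E_s|\mathcal E_h(Q;z_h^s)|$;*

*(c) $\sum_h\mathbb E_s[\xi_h^s(Q^*)^2]\le6V_1^*$.*

*Proof.* We drop the index $s$. Since $A_h^Q+\mathcal E_h(Q)=V_h^Q-r_h-\mathbb P_hV^Q_{h+1}$, part (a) follows by telescoping.

For any $D_h:\mathcal S\to[-1,1]$ with $D_{H+1}=0$, shifting the index gives

$$
\begin{aligned}
\sum_h\mathbb E\big[(D_{h+1}(x_{h+1})-\mathbb P_hD_{h+1}(z_h))^2\big]
&\le\sum_h\mathbb E\big[D_h(x_h)^2-(\mathbb P_hD_{h+1}(z_h))^2\big]\\
&\le2\sum_h\mathbb E\big|D_h(x_h)-\mathbb P_hD_{h+1}(z_h)\big| .
\end{aligned} \tag{20}
$$

For (b), take $D=V^Q-V^*$. Then

$$
|D_h-\mathbb P_hD_{h+1}|=|A_h^Q+\mathcal E_h(Q)-A_h^{Q^*}|\le\big(A_h^Q+\mathcal E_h(Q)\big)+A_h^{Q^*}+2|\mathcal E_h(Q)| .
$$

Now apply (a) to $Q$ and to $Q^*$.

For (c), take $D=V^*$. Since $V_h^*\ge\mathbb P_hV^*_{h+1}$, the right side of (20) telescopes to $2V_1^*$. The conditional reward variances have expected sum at most $\sum_h\mathbb E\,r_h(z_h)\le V_1^*$. Finally, $-\xi_h(Q^*)$ is the sum of the centered reward and the centered next value. Its squares therefore have expected sum at most $2V_1^*+4V_1^*$. ∎

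The last lemma is a weighted form of the counting argument of Russo and Van Roy (2013).

**Lemma A.4 (Weighted eluder bound).** *Fix $h$, $n\le K$, $B\ge\iota$ and $\tau\ge1$. For $k\le n$, let $\mu_k\in\Pi_h$, let $g_k$ be a stage-$h$ Bellman residual, and let $v_k:\mathcal S\times\mathcal A\to[0,1]$. If $\sum_{s<k}\mathbb E_{\mu_s}\ell_\tau(g_k,v_s)\le B$ for every $k$, then*

$$
\sum_k\mathbb E_{\mu_k}g_k\le C\Big(\sqrt{dB\iota\textstyle\sum_k\mathbb E_{\mu_k}v_k}+dB\tau\iota^2\Big).
$$

*Proof.* We first treat scalar weights. Suppose that the $\mu_k$ lie in some family $\Pi$ with $\dim_h(\Pi)\le d$. Write $e_{sk}=\mathbb E_{\mu_s}g_k$, and suppose that numbers $w_k\in[0,1]$ satisfy $\sum_{s<k}\ell_\tau(e_{sk},w_s)\le B$ for all $k$. We claim that

$$
\sum_k|e_{kk}|\le C\Big(\sqrt{dB\iota\textstyle\sum_kw_k}+dB\tau\iota^2\Big). \tag{21}
$$

Let $m=\lceil\log_2K\rceil$. Assign $k$ to level $j\in\{0,\dots,m-1\}$ if $w_k\in(2^{-j-1},2^{-j}]$, and to level $m$ if $w_k\le2^{-m}$. If level $j$ has $n_j$ indices, then $\sum_jn_j2^{-j}\le2\sum_kw_k+1$.

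Fix $j$ and $t\ge1/K$. Go through the indices of level $j$ with $|e_{kk}|>t$ in increasing order. Put each $k$ in the first bucket whose current members $s$ satisfy $\sum_se_{sk}^2\le t^2$, opening a new bucket if there is none. By Definition 4.5, each bucket has at most $d$ members.

A bucket that rejects $k$ satisfies

$$
\sum_s\ell_\tau(e_{sk},w_s)\ge\frac{\sum_s\min\{e_{sk}^2,t^2\}}{2^{-j}+\tau t}\ge\frac{t^2}{2^{-j}+\tau t}.
$$

So there are at most $1+B\tau/t+B2^{-j}/t^2$ buckets. Integrate over $t\in[0,1]$ the number of indices with $|e_{kk}|>t$, using $\int_0^\infty\min\{n,a/t^2\}\,dt=2\sqrt{na}$:

$$
\sum_{k\text{ in level }j}|e_{kk}|\le\frac{n_j}K+d+dB\tau\ln K+2\sqrt{dBn_j2^{-j}} .
$$

Summing over the $m+1\le C\iota$ levels by Cauchy–Schwarz proves (21).

*Case $\dim_h(\Pi_h)\le d$.* Cauchy–Schwarz gives $(\mathbb E|g|)^2\le\mathbb E\ell_\tau(g,v)\cdot(\mathbb Ev+\tau\mathbb E|g|)$. Hence

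$$
\mathbb E\ell_\tau(g,v)\ge\ell_\tau(\mathbb E|g|,\mathbb Ev)\ge\ell_\tau(\mathbb Eg,\mathbb Ev).
$$

Apply (21) with $w_k=\mathbb E_{\mu_k}v_k$.

*Case $\dim_h(\Pi_{\rm pt})\le d$.* Draw auxiliary independent points $\tilde z_k\sim\mu_k$. By (14), each index $k$ satisfies

$$
\sum_{s<k}\ell_\tau\big(g_k(\tilde z_s),v_s(\tilde z_s)\big)\le2B+\ln K\le3B
$$

with probability at least $1-1/K$. Apply (21) to the subsequence of indices for which this holds, with point masses at $\tilde z_k$, weights $v_k(\tilde z_k)$ and bound $3B$. The other indices contribute at most $1$ to $\mathbb E\sum_kg_k(\tilde z_k)$. Taking expectations and using Jensen's inequality completes the proof. ∎

### A.3 Analysis of Sampling Error

**Proof of Proposition 4.10.** We may assume that $\mathcal C_k$ is nonempty. Let $Q\in\mathcal C_k$, and let $Q'\in\mathcal Q$ be within $\alpha/2$ of $Q$ at every stage. By (19), $G_k(Q')\le G_k(Q)+1/K\le\beta_k$. So $Q'$ has no penalty, and $F_k(Q')\ge V_1^Q(x_1^k)-\alpha/2$.

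The set of such $Q'$ has prior mass at least $e^{-H\kappa}$. Taking the supremum over $Q\in\mathcal C_k$ gives

$$
Z_k:=\mathbb E_{p_0}e^{\lambda F_k}\ge\exp\big(\lambda(m_k-\alpha/2)-H\kappa\big).
$$

Apply the Donsker–Varadhan inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|q)+\ln\mathbb E_qe^f$, together with $e^{y_+}\le1+e^y$:

$$
\lambda\,\mathbb E_{\nu_k}(m_k-F_k)_+\le\varepsilon_k+\ln\big(1+e^{\lambda m_k}/Z_k\big)\le\varepsilon_k+1+H\kappa+\lambda\alpha/2 .
$$

The function $\min\{1,(m_k-F_k)_+\}$ takes values in $[0,1]$. Replacing $\nu_k$ by $q_k'$ therefore raises its mean by at most $\delta_k$. ∎

### A.4 Proof for Linear MDPs

**Proof of Lemma 4.13.** Here $d$ is again the feature dimension. For $f\in\mathcal Q_{h+1}$, the backup $\mathcal T_hf$ is linear and, in the original units, takes values in $[0,H-h+1]$. This proves completeness. Realizability follows by backward induction, and boundedness is immediate.

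After normalization, $\mathcal Q_h$ is convex, with dimension at most $d$ and diameter at most $1$. The $\alpha/2$-ball around $f\in\mathcal Q_h$ contains $(1-\alpha/2)f+(\alpha/2)\mathcal Q_h$, whose prior mass is at least $(\alpha/2)^d$. Thus $\kappa\le2d\ln K$.

All residuals lie in the sup-norm unit ball of the space of linear functions. Choose an Auerbach basis of this space, that is, a basis of unit vectors whose coordinate functionals have norm one. Every expectation of a residual then takes the form $\mathbb E_\mu g=\langle a_\mu,w_g\rangle$, with $a_\mu,w_g\in[-1,1]^d$.

Take a sequence of length $n$ as in Definition 4.5, with corresponding vectors $a_k,w_k$. Put $\Sigma_k=(t^2/d)I+\sum_{s<k}a_sa_s^\top$. Then $\|w_k\|_{\Sigma_k}^2\le2t^2$ and $\langle a_k,w_k\rangle^2>t^2$, so $\|a_k\|^2_{\Sigma_k^{-1}}>1/2$. The matrix determinant lemma and the AM–GM inequality give

$$
(3/2)^n\le\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le(1+ndK^2)^d .
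$$

Hence $n=O(d\ln(2dK))$. ∎
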